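# Informative Risks: Sharp Bias Bounds and a Robust Sampler for Risk-Sensitive Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive diffusion trains on a noisy sample only at noise levels above the sample's own. For Gaussian noise this is exact when the risk is independent of the data. We ask what the model generates when it is not, so that different noise levels are trained on different populations.

Suppose that every data point is observed cleanly with probability at least $\alpha$. We prove that an event of probability $u$ is generated with probability at most $u^\alpha$, and we find the optimal bound for each finite number of risk levels. The bounds hold for all data distributions and are sharp for every non-atomic one. The value $u^\alpha$ is approached even when the clean samples are an unbiased subsample: with 5% clean data, an event of probability $10^{-6}$ can make up half of the output.

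Reweighting the loss only partly helps. Among schedules that keep a fraction $\theta$ of the effective sample size, the least worst-case amplification is $\exp\big((\frac34+o(1))\ln^2(1/\alpha)/\ln(1/\theta)\big)$. In contrast, a sampler that abandons and retries some trajectories, with unchanged scores, distorts the odds of every event by at most $1/\alpha$. No method that learns from finitely many samples can improve this factor.

## 1 Introduction

**Noise that depends on the data.** Li, Ruiz Luyten and van der Schaar (2025) pair each training sample with a *risk vector* that describes its noise. Their *risk-sensitive SDE* uses the sample only within a *stability interval*, where the noise it already carries can be completed to that of the diffusion process. Their theory takes the clean distribution to be the same for every risk. In applications this often fails. For example, how often a patient is measured, and hence how uncertain the interpolated record is, depends on the patient's condition. We call such risks *informative*.

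**What does the model generate?** Informative risks are central to the case that Li et al. make for their method. They observe that conditioning on zero risk underrepresents regions where samples tend to be noisy. They then show a Gaussian mixture, with one component 95% noisy, on which their method largely avoids this bias. Their theorems do not cover this experiment. As the noise level decreases, samples leave the training set selectively, so the learned scores need not belong to any single diffusion process.

**Main finding: selection bias compounds.** Suppose that the data have several features, each either sound or flawed, that become visible one after another as the noise decreases. Let every non-clean sample carry just enough noise to hide its first flaw. At the level where the model decides a feature, it then sees first flaws only in the clean fraction $\alpha$ of the data. The hazard of a flaw is multiplied by about $\alpha$ at every stage, and the probability $u$ of a flawless sample becomes about $u^\alpha$. We prove that this mechanism can be realized and that nothing is worse.

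**Contributions.**

- Conceptually, we identify the output of risk-sensitive diffusion under informative risks. The weights of well-separated clusters are preserved, while finer events can be distorted far more than by the risk-conditional baseline.
- Technically, we find the exact worst case for every number of risk levels (Theorems 3.1 and 3.2) and the best that reweighting the loss can achieve (Theorem 3.3).
- Algorithmically, we give a sampler whose distortion is minimax optimal and whose KL error never exceeds that of the baseline (Theorem 3.4).

## 2 Preliminaries

We first recall the training and sampling rules and then state the problem.

### 2.1 Background of Risk-Sensitive Diffusion

Let $X\sim p$ be a clean sample in $\mathbb R^D$, and let $r\in[0,\infty)^D$ be its risk vector. We observe $r$ and $\tilde X=X+r\odot\epsilon$, where $\epsilon$ is standard Gaussian and independent of $(X,r)$.

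We index the diffusion process by its noise variance $s$. Thus $Y_s=X+W_s$ for an independent Brownian motion $W$, and $Y_s$ has density $p_s=p*\gamma_s$, where $\gamma_s$ is the density of $\mathcal N(0,sI)$. The VE and VP SDEs of Song et al. (2021) reduce to this form by scaling and a time change.

Put $\tau=\max_i r_i^2$. The stability interval of the sample is $\{s:s>\tau\}$. For such $s$, training adds Gaussian noise with variances $s-r_i^2$ to $\tilde X$. Given $(X,r)$, the result has law $\mathcal N(X,sI)$. Score matching on all usable samples therefore has the population minimizer $\nabla\ln m_s$, where
$$m_s(y)=\mathbb E\big[\mathbf 1\{\tau<s\}\,\gamma_s(y-X)\big].\tag{1}$$

Assume $\tau\le S$. The sampler draws $Y_S\sim p_S$ and runs
$$dY_s=-\nabla\ln m_s(Y_s)\,ds+d\bar W_s\tag{2}$$
backward from $s=S$ to $s=0$. We write $\hat p$ for the law of its output. Above the largest value of $\tau$ the score is exact, so $\hat p$ does not depend on $S$.

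*Remark 2.1.* In (1), all samples usable at level $s$ have equal weight. If training instead draws a time uniformly from each sample's interval, the population is first tilted by the inverse length of that interval. The analysis then applies to the tilted population.

### 2.2 Problem Setup

A *model* is an arbitrary joint law of $(X,r)$ with bounded $\tau$. The noise is exactly Gaussian, the risks are reported correctly, and there is no estimation or discretization error. If $r$ is independent of $X$, then $m_s\propto p_s$ and $\hat p=p$. Any bias is thus caused by their dependence.

The *risk-conditional baseline* generates $q=\operatorname{Law}(X\mid\tau=0)$. Our aim is to compare $\hat p$ with $p$ and with $q$.

## 3 Method: Diffusion with Informative Risks

We define the quantities in our bounds, state the main results, and then give the corrected sampler. All proofs are in the appendices.

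### 3.1 Basic Definitions

**Definition 3.1 (Overlap and Risk Levels).** A model has *overlap* $\alpha\in(0,1)$ if $\mathbb P(\tau=0\mid X)\ge\alpha$ almost surely. Its clean samples are *representative* if this conditional probability is constant, that is, if $q=p$. Its *risk levels* are the positive values of $\tau$.

**Definition 3.2 (Distortion Functions).** For $u\in[0,1]$ and an integer $K\ge1$, let
$$\varphi_K(u)=\frac{u}{\big(\alpha+(1-\alpha)u^{1/K}\big)^K},\qquad \varphi_0(u)=u,\qquad\varphi_\infty(u)=u^\alpha .$$

*Remark 3.1.* The map $\varphi_1$ multiplies the odds $u/(1-u)$ by $1/\alpha$. By Bayes' rule, the baseline satisfies $q(A)\le\varphi_1(p(A))$. In general $\varphi_K(u)=\varphi_1(u^{1/K})^K$, which increases to $u^\alpha$ as $K\to\infty$.

**Definition 3.3 (Weight Schedules).** A *schedule* consists of levels $0=a_0<a_1<\dots<a_K\le a_{K+1}=S$ and bounded measurable functions $w_0,\dots,w_K\ge0$, with $w_k(0)=1$ and $w_k(t)=0$ for $t>a_k$. For $s\in(a_k,a_{k+1}]$, it replaces $\mathbf 1\{\tau<s\}$ in (1) by $w_k(\tau)$. The sampler still starts from $p_S$. The schedule is *$\theta$-efficient* if
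$$\frac{(\mathbb E\,w_k(\tau))^2}{\mathbb E\,w_k(\tau)^2}\ge\theta\,\mathbb P(\tau<s)\qquad\text{for all }k\text{ and }s\in(a_k,a_{k+1}].$$

*Remark 3.2.* The left side is the effective sample size per observation (Kish, 1965). Efficiency asks that a fraction $\theta$ of the usable data be retained at every level.

### 3.2 Main Theory

We answer three questions.

1. How much can informative risks distort the generated distribution?
2. Does the worst case require unusual data, widely varying risks, or biased clean samples?
3. Can the distortion be removed by weighting samples according to their risks?

**Answer to the 1st question.** Let $\pi_A=\mathbb P(X\in A\mid Y_S)$.

**Theorem 3.1 (Distortion Bound).** Suppose that the model has overlap $\alpha$ and at most $K$ risk levels, where $K=\infty$ means no restriction. Then every Borel set $A$ satisfies
$$\hat p(A)\le\mathbb E\,\varphi_K(\pi_A)\le\varphi_K(p(A))\le p(A)^\alpha .$$
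If the clean samples are representative and $1\le K<\infty$, then $\varphi_K$ can be replaced by $\varphi_{K-1}$.

No regularity or moment condition on $p$ is needed. The first inequality shows that events which remain recognizable at the largest risk level keep their probabilities.

**Corollary 3.1 (Separated Clusters).** Let $e(A)=\mathbb E\min(\pi_A,1-\pi_A)$ be the Bayes error for deciding from $Y_S$ whether $X\in A$. Then $|\hat p(A)-p(A)|\le e(A)^\alpha$. With $K<\infty$ risk levels, also $|\hat p(A)-p(A)|\le\alpha^{-K}e(A)$.

**Answer to the 2nd question.** It requires none of them.

**Theorem 3.2 (Sharpness).** Let $\alpha,u\in(0,1)$, $1\le K<\infty$ and $\delta>0$. There are a model with overlap $\alpha$ and $K$ risk levels, and a set $A$, such that
$$p(A)=u,\qquad\hat p(A)\ge\varphi_K(u)-\delta .$$
With $K+1$ risk levels, the same holds for a model with $\mathbb P(\tau=0\mid X)\equiv\alpha$. In both statements one may also impose either of the following conditions:

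(a) $p$ is any prescribed non-atomic law on $\mathbb R^D$, and $\tau\le\delta$;

(b) all risk levels lie in $[1,1+\delta]$, with $p$ and $D$ chosen suitably.

With representative clean samples and a single risk level, Theorem 3.1 gives $\hat p=p$. By part (b), spreading that level over an arbitrarily short interval already permits the full distortion $u\mapsto u^\alpha$ in high dimension. The baseline is exact in these examples.

**Corollary 3.2 (Sharp Divergence Bounds).** Under overlap $\alpha$, every continuous convex $f:[0,\infty)\to\mathbb R$ satisfies
$$\int f\Big(\frac{d\hat p}{dp}\Big)dp\le\int_0^1f(\alpha t^{\alpha-1})\,dt .$$
For every non-atomic $p$, the right side is the supremum over models with representative clean samples. In particular, the worst cases are
$$\mathrm{TV}(\hat p,p):\ (1-\alpha)\alpha^{\frac\alpha{1-\alpha}},\qquad \mathrm{KL}(\hat p\|p):\ \frac1\alpha-1+\ln\alpha,\qquad \chi^2(\hat p\|p):\ \begin{cases}\frac{(1-\alpha)^2}{2\alpha-1},&\alpha>\frac12,\\ \infty,&\alpha\le\frac12.\end{cases}$$

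**Answer to the 3rd question.** Theorem 3.1 suggests rounding the risks up to a few levels, at the cost of some training data. We determine the best trade-off over all schedules.

Take $S=2$. Let $\mathcal M_\alpha$ consist of the models, in any dimension, in which $\mathbb P(\tau=0\mid X)\equiv\alpha$ and $\tau$ is uniform on $[1,2]$ given $\tau>0$. The *amplification* $\operatorname{Amp}(w)$ of a schedule is the supremum of $\hat p(A)/p(A)$ over these models and all $A$ with $p(A)>0$.

**Theorem 3.3 (Limit of Reweighting).** For fixed $\theta\in(0,1)$, as $\alpha\to0$,
$$\inf_{w\ \theta\text{-efficient}}\ \ln\operatorname{Amp}(w)=\Big(\frac34+o(1)\Big)\frac{\ln^2(1/\alpha)}{\ln(1/\theta)} .$$

Thus every schedule that retains a fixed fraction of the usable data has amplification superpolynomial in $1/\alpha$.

### 3.3 Optimization and Sampling

Changing the sampler is more effective. Suppose that the risk levels are $s_1<\dots<s_K\le S$. General risks can be rounded up to a fine grid, which shortens each stability interval arbitrarily little.

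**Optimization.** Train the score as before. In addition, fit the classifiers
$$\rho_k(y)=\mathbb P(\tau<s_k\mid Y_{s_k}=y,\ \tau\le s_k).$$
This requires no hidden clean values. One noises the samples with $\tau\le s_k$ to level $s_k$ and predicts whether $\tau<s_k$.

> **Algorithm 1 (Retry Sampling).**
> 1. Draw $y\sim p_S$.
> 2. Run (2) from $Y_S=y$.
> 3. On reaching a risk level $s_k$, continue with probability $\rho_k(Y_{s_k})$. Otherwise return to step 2 with the same $y$.
> 4. On reaching level $0$, output $Y_0$.

**Theorem 3.4 (Optimality of Retry Sampling).** Under overlap $\alpha$, Algorithm 1 makes at most $1/\alpha$ attempts in expectation. Its output law is
$$p^\ast(A)=\int\mathbb P(X\in A\mid Y_S=y,\ \tau=0)\,p_S(y)\,dy .$$
Whatever the number of risk levels, the following hold.

1. $p^\ast(A)\le\varphi_1(p(A))$ and $|p^\ast(A)-p(A)|\le e(A)/\alpha$ for all $A$.
2. $\mathrm{KL}(p\|p^\ast)\le\mathrm{KL}(p\|q)-\mathrm{KL}(p_S\|q*\gamma_S)$. In particular, $p^\ast=p$ when the clean samples are representative.
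3. The odds factor $1/\alpha$ is minimax optimal. Consider any $n$, any $\delta>0$, and any procedure that turns $n$ independent observations $(\tilde X,r)$ into a random point of $\mathbb R$. There are a model with overlap $\alpha$ and a set $A$ with $p(A)=\alpha/(1+\alpha)$ such that the output lies in $A$ with probability at least $\varphi_1(p(A))-\delta$.

When the risk is independent of the data, each $\rho_k$ is constant. Retrying with constant probabilities leaves the output law of any score network unchanged.

## 4 Related Work

**Diffusion models with noisy samples.** Training above a sample's own noise level also appears in Daras et al. (2024). Daras et al. (2025a) prove sample complexity bounds for heterogeneous noise levels that are independent of the data. Daras et al. (2025b) and Rodriguez-Munoz et al. (2026) admit imperfect samples above a level that hides their defects, with the aim of suppressing those defects. We know of no earlier worst-case bound on the output under informative risks.

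A single switch to the clean score is a step of the EM algorithm for deconvolution, which Lu et al. (2025) iterate. The entropy inequality in Theorem 3.4 is the classical one for that step (Csiszár and Tusnády, 1984). What Algorithm 1 adds is that it realizes this step with scores trained on the full stability intervals. Rejection along diffusion paths was used by Na et al. (2024), with a classifier of real against generated samples.

**General sampling bounds.** Girsanov bounds such as those of Chen et al. (2023) control $\mathrm{KL}(p\|\hat p)$ by the score error. A fixed positive bound on this divergence cannot force $\hat p(A)\to0$ as $p(A)\to0$. Our constructions use features that emerge in narrow ranges of noise, a phenomenon studied by Li and Chen (2024).

**Related ideas in other fields.** Equation (1) is an available-case analysis of monotone dropout (Molenberghs et al., 1998). Our likelihood ratio is the martingale factor in the multiplicative decomposition of a supermartingale (Itô and Watanabe, 1965). It satisfies a martingale form of the Muckenhoupt $A_1$ condition with constant $1/\alpha$. The exponent in $u^\alpha$ is accordingly the one known for $A_1$ weights on the line (Bojarski et al., 1992). We derive the finite-level bounds by Burkholder's special-function method (see Osękowski, 2012). Power-law amplification also occurs in the poisoning attacks of Mahloujifar et al. (2019). Their adversary alters a random process as it runs, whereas here only the risks of the training samples are chosen.

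## 5 Examples

These examples are consequences of the theorems. We ran no experiments.

**Size of the effect.** The table gives the worst generated probability $\varphi_K(u)$ for $u=10^{-6}$. The column $K=1$ also bounds the baseline and Algorithm 1, for any number of risk levels.

| | $K=1$ | $K=2$ | $K=5$ | $K=10$ | $K=\infty$ |
|---|---|---|---|---|---|
| $\alpha=0.5$ | $2.0\cdot10^{-6}$ | $4.0\cdot10^{-6}$ | $2.4\cdot10^{-5}$ | $1.1\cdot10^{-4}$ | $10^{-3}$ |
| $\alpha=0.05$ | $2.0\cdot10^{-5}$ | $3.9\cdot10^{-4}$ | $0.062$ | $0.25$ | $0.50$ |

**Gaussian mixtures.** Suppose that the components remain distinguishable at the largest risk level, so that $e(A)$ is small for the region $A$ around each one. Corollary 3.1 then preserves their weights, even if one component is mostly noisy. This accounts for the behavior in Fig. 3 of Li et al. (2025).

**One noisy column.** Only $\tau$ enters (1). In the representative examples of Theorem 3.2, we may therefore append a constant column to the data and put all the noise in it. Every relevant entry of every sample is then observed exactly. An ordinary diffusion model and the baseline both give $A$ its true probability $u$, while risk-sensitive diffusion gives it nearly $u^\alpha$.

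## 6 Conclusion

With informative risks, stability of each sample does not make the trained model unbiased. The worst distortion is exactly $\varphi_K$ for $K$ risk levels and $u^\alpha$ in general. Efficient reweighting leaves a superpolynomial amplification, while retry sampling attains the optimal factor $1/\alpha$. Our upper bounds concern exact scores, exact classifiers and the stochastic sampler. They do not cover estimation error or the probability-flow ODE.

## References

- B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.*, 1982.
- B. Bojarski, C. Sbordone, I. Wik. The Muckenhoupt class $A_1(\mathbb R)$. *Studia Math.*, 1992.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, 1984.
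- G. Daras, A. Dimakis, C. Daskalakis. Consistent diffusion meets Tweedie. *ICML*, 2024.
- G. Daras, Y. Cherapanamjeri, C. Daskalakis. How much is a noisy image worth? *ICLR*, 2025a.
- G. Daras, A. Rodriguez-Munoz, A. Klivans, A. Torralba, C. Daskalakis. Ambient Diffusion Omni. *NeurIPS*, 2025b.
- K. Itô, S. Watanabe. Transformation of Markov processes by multiplicative functionals. *Ann. Inst. Fourier*, 1965.
- L. Kish. *Survey Sampling*. Wiley, 1965.
- M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.
- Y. Li, M. Ruiz Luyten, M. van der Schaar. Risk-sensitive diffusion: robustly optimizing diffusion models with noisy samples. *ICLR*, 2025. arXiv:2402.02081.
- H. Lu, Q. Wu, Y. Yu. Stochastic forward-backward deconvolution. *ICML*, 2025.
- S. Mahloujifar, M. Mahmoody, A. Mohammed. Universal multi-party poisoning attacks. *ICML*, 2019. arXiv:1809.03474.
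- G. Molenberghs, B. Michiels, M. Kenward, P. Diggle. Monotone missing data and pattern-mixture models. *Statist. Neerlandica*, 1998.
- B. Na et al. Diffusion rejection sampling. *ICML*, 2024.
- A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.
- A. Rodriguez-Munoz, A. Klivans, A. Torralba, C. Daskalakis, G. Daras. Self-cleaning diffusion models. arXiv:2612.09537, 2026.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

# Appendix

## A Distortion Bound

Let $\mathbb P$ be the law of $(X,\tau,Y)$ with $Y_s=X+W_s$, and let $\mathbb Q$ be the path law of the sampler. Expectations are under $\mathbb P$. Put $\mathcal F_s=\sigma(Y_t:s\le t\le S)$. This filtration grows as $s$ decreases, and all martingales below run in that direction. For functions of $(X,\tau)$, conditioning on $\mathcal F_s$ is the same as conditioning on $Y_s$.

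### A.1 Likelihood Ratio

**Lemma A.1.** For a schedule and a model with overlap $\alpha$, put $Z^k_s=\mathbb E[w_k(\tau)\mid\mathcal F_s]\ge\alpha$. Then
$$N:=\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_0}=\prod_{k=0}^K\frac{Z^k_{a_k}}{Z^k_{a_{k+1}}}=\frac{Z^0_0}{Z^K_S}\prod_{k=1}^K\frac{Z^k_{a_k}}{Z^{k-1}_{a_k}}.\tag{3}$$

*Proof.* Let $\mathbb P_k$ have density proportional to $w_k(\tau)$ with respect to $\mathbb P$. Under $\mathbb P_k$, the process $Y$ is a Brownian motion whose marginal densities are proportional to $\mathbb E[w_k(\tau)\gamma_s(y-X)]$. Its time reversal solves the reverse SDE with the scores of these densities (Anderson, 1982). The drift is locally Lipschitz for $s>0$, so that solution is unique.

Hence, given $Y_{a_{k+1}}$, the sampler's path on $[a_k,a_{k+1}]$ has the conditional law prescribed by $\mathbb P_k$. By Bayes' rule, its density relative to the conditional law under $\mathbb P$ is $Z^k_{a_k}/Z^k_{a_{k+1}}$. Both processes are Markov and start from $p_S$, so these densities multiply. ∎

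### A.2 A Family of Concave Functions

Let $g(x)=\ln(\alpha e^x+1-\alpha)$ for $x\ge0$. It is convex, with $g(0)=0$, $g'(0)=\alpha$ and $g'\le1$. For $k\ge1$,
$$\varphi_k(e^{-x})=e^{-kg(x/k)},\qquad\varphi_k'(u)=\alpha\big(\alpha+(1-\alpha)u^{1/k}\big)^{-k-1}.$$
Thus $\varphi_0\le\varphi_1\le\cdots$, with limit $u^\alpha$. Each $\varphi_k$ is concave with slope at least $\alpha$.

For $k\ge0$ and $(u,v)\in[0,1]^2$, define
$$V_k(u,v)=\begin{cases}v\,\varphi_k(u/v),&u<v,\\ \alpha u+(1-\alpha)v,&u\ge v,\end{cases}\qquad H_k(u,v)=\frac{V_k(u,v)}{\alpha+(1-\alpha)v}.$$

**Lemma A.2.**

(i) $V_k$ is concave.

(ii) $H_0(u,v)\ge u$.

(iii) If $v'\le v$, then $H_k(u,v')\le H_{k+1}(u,v)$.

*Proof.* (i) Extend $\varphi_k$ beyond $1$ linearly with slope $\alpha$. The extension $\tilde\varphi_k$ is concave. For $v>0$, $V_k(u,v)=v\tilde\varphi_k(u/v)$ is its perspective and hence concave. Continuity covers $v=0$.

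(ii) We have $V_0(u,v)=\alpha u+(1-\alpha)\min(u,v)$, and $\min(u,v)\ge uv$.

(iii) Both sides vanish if $u=0$, so let $u>0$. On the region $v\le u$, the function $H_k$ does not depend on $k$ and is nondecreasing in $v$. This settles the case $v\le u$. Otherwise it lets us replace $v'$ by $\max(v',u)$, so assume $u\le v'\le v$.

The claim now reads
$$\varphi_1(v')\,\varphi_k(u/v')\le\varphi_1(v)\,\varphi_{k+1}(u/v).$$
Put $x=\ln(1/v)$, $y=\ln(v/v')$ and $z=\ln(v'/u)$. For $k\ge1$, superadditivity of $g$ and Jensen's inequality give
$$g(x+y)+kg(z/k)\ge g(x)+g(y)+kg(z/k)\ge g(x)+(k+1)\,g\Big(\frac{y+z}{k+1}\Big),$$
which is the claim. For $k=0$, replace $kg(z/k)$ by $z$ and use $g(y)+z\ge g(y+z)$. ∎

### A.3 Proof of Theorem 3.1

We prove that every $E\in\mathcal F_0$ satisfies
$$\mathbb Q(E)\le\mathbb E\,\varphi_K\big(\mathbb P(E\mid Y_S)\big).\tag{4}$$
The theorem follows by taking $E=\{Y_0\in A\}$ and applying Jensen's inequality.

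**Finitely many levels.** Let the risk levels be $s_1<\dots<s_K$, and set $s_0=0$ and $s_{K+1}=S$. Rule (1) is the schedule with $a_k=s_k$ and $w_k(t)=\mathbf 1\{t\le s_k\}$.

Write $Z^k_s=\alpha+(1-\alpha)v^k_s$ and $M_s=\mathbb P(E\mid\mathcal F_s)$. The processes $M$ and $v^k$ are martingales in $[0,1]$, with $v^k\le v^{k+1}$ and $v^K\equiv1$. We show by induction that
$$\mathbb Q(E\mid\mathcal F_{s_k})\le H_k(M_{s_k},v^k_{s_k}).$$
For $k=0$ the left side is $M_0$, so Lemma A.2(ii) applies. Given the bound for $k$, Lemma A.1 and the concavity of $V_k$ yield
$$\mathbb Q(E\mid\mathcal F_{s_{k+1}})=\frac{\mathbb E\big[Z^k_{s_k}\mathbb Q(E\mid\mathcal F_{s_k})\mid\mathcal F_{s_{k+1}}\big]}{Z^k_{s_{k+1}}}\le\frac{\mathbb E\big[V_k(M_{s_k},v^k_{s_k})\mid\mathcal F_{s_{k+1}}\big]}{Z^k_{s_{k+1}}}\le H_k(M_{s_{k+1}},v^k_{s_{k+1}}).$$
For $k<K$, Lemma A.2(iii) completes the induction step. For $k=K$, the right side is $H_K(M_S,1)=\varphi_K(M_S)$. Since $Y_S$ has the same law under both measures, (4) follows.

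If the clean samples are representative, then $Z^0$ is constant. Hence $\mathbb Q(E\mid\mathcal F_{s_1})=M_{s_1}\le H_0(M_{s_1},v^1_{s_1})$. Starting the induction there lowers every index of $H$ by one and gives $\varphi_{K-1}$.

**Arbitrary risks.** Let $\tau_n=S2^{-n}\lceil2^n\tau/S\rceil$. Then $\tau_n\downarrow\tau$, and each $\tau_n$ has overlap $\alpha$ and finitely many values. Put $b_s(y)=\nabla\ln\mathbb P(\tau<s\mid Y_s=y)$, and define $b^n$ likewise from $\tau_n$.

For bounded $w$ we have $\nabla\,\mathbb E[w(\tau)\mid Y_s=y]=s^{-1}\operatorname{Cov}(w(\tau),X\mid Y_s=y)$. Therefore $b^n\to b$ pointwise, and
$$|b^n_s(y)|\le(\alpha s)^{-1}\,\mathbb E\big[|X-y|\mid Y_s=y\big].$$
The right side is continuous on $(0,S]\times\mathbb R^D$. For fixed $s>0$, dominated convergence gives $\int_s^S|b^n_t-b_t|^2(Y_t)\,dt\to0$ almost surely.

Let $\bar W$ be the Brownian motion that drives the reversal of $Y$ under $\mathbb P$. By Lemma A.1 and Itô's formula, the density $N^n_s$ of the $n$th sampler on $\mathcal F_s$ is the stochastic exponential of $\int b^n\cdot d\bar W$, taken from $S$ down to $s$. It converges in probability to the corresponding exponential $N_s$ for $b$.

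The finite case gives
$$\mathbb E[N^n_s\mathbf 1_E]\le\mathbb E\big[\mathbb P(E\mid Y_S)^\alpha\big]\le\mathbb P(E)^\alpha\qquad(E\in\mathcal F_s).$$
So the $N^n_s$ are uniformly integrable and converge in $L^1$. Consequently $(N_s)$ is a mean-one martingale that obeys the same bound.

By Girsanov's theorem, under $N_s\mathbb P$ the process solves (2) on $[s,S]$, since $\nabla\ln m_t=\nabla\ln p_t+b_t$. This solution is unique, because the drift is locally Lipschitz in $y$, locally uniformly in $t>0$.

The same bound makes $(N_s)$ uniformly integrable as $s\downarrow0$. Its limit $N_0$ defines $\mathbb Q$ on $\mathcal F_0$, so the sampler is well defined down to level $0$. The monotone class theorem extends (4) from $\bigcup_{s>0}\mathcal F_s$ to $\mathcal F_0$. ∎

### A.4 Proof of Corollary 3.1

Let $\mu=\min(\pi_A,1-\pi_A)$. If $\pi_A\le\frac12$, then $\varphi_K(\pi_A)$ is at most $\mu^\alpha$ and at most $\alpha^{-K}\mu$. Otherwise $\varphi_K(\pi_A)-\pi_A\le\mu$. In both cases $\varphi_K(\pi_A)-\pi_A$ is bounded by $\mu^\alpha$ and by $\alpha^{-K}\mu$. Take expectations, use Jensen's inequality, and repeat the argument for the complement of $A$. ∎

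## B Sharpness

### B.1 Features That Appear in Order

Call $B=(B_1,\dots,B_n)$ *features* if they are functions of $X$ that are independent Bernoulli$(\lambda)$ variables under $p$, with $0<\lambda<1$. Write $B_{\le j}=(B_1,\dots,B_j)$ and $A_j=\{B_1=\dots=B_j=1\}$, with $A_0$ the whole space. A level $s$ *shows $j$ features with error $\varepsilon$* if
$$\mathbb E\ \mathrm{TV}\big(\operatorname{Law}(B\mid Y_s),\operatorname{Law}(B\mid B_{\le j})\big)\le\varepsilon .$$
Level $0$ shows all $n$ features with error $0$.

**Lemma B.1.** Consider a sequence of models and schedules with fixed $\alpha,n,\lambda,K$, in which $\mathbb E[w_k(\tau)\mid X]=h_k(B)$ for fixed functions $h_k$. Suppose that $a_k$ shows $j_k$ features with error tending to $0$, where $n=j_0\ge\dots\ge j_{K+1}$. Put
$$R_i=\frac{\mathbb E[h_k(B)\mid A_i]}{\mathbb E[h_k(B)\mid A_{i-1}]}\quad\text{for }j_{k+1}<i\le j_k,\qquad R_i=1\quad\text{for }i\le j_{K+1}.$$
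Then $\hat p(A_j)\to\lambda^j\prod_{i\le j}R_i$ for every $j\le n$.

*Proof.* For $l\in\{k,k+1\}$, the difference $Z^k_{a_l}-\mathbb E[h_k(B)\mid B_{\le j_l}]$ tends to $0$ in $L^1$. All these variables lie in a fixed compact subset of $(0,\infty)$. By (3) and telescoping, $N$ therefore differs by $o(1)$ in $L^1$ from
$$\prod_k\ \prod_{j_{k+1}<i\le j_k}\frac{\mathbb E[h_k(B)\mid B_{\le i}]}{\mathbb E[h_k(B)\mid B_{\le i-1}]} .$$
Multiply by $\mathbf 1_{A_j}$ and take expectations. The factors with $i>j$ successively average to one. The others equal $R_i$ on $A_j$. ∎

**Lemma B.2.** Fix $n$ and $\lambda$.

(a) For every non-atomic $p$ and all $t_1,\varepsilon>0$, there are features and levels $t_1>\dots>t_{n+1}>0$ such that $t_j$ shows $j-1$ features with error $2\varepsilon$.

(b) For any $c_1>\dots>c_n>0$, there is a sequence of finitely supported laws with features such that every positive $s\notin\{c_1,\dots,c_n\}$ shows $\#\{j:c_j>s\}$ features with error tending to $0$.

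*Proof.* (a) Since $p$ is non-atomic, it carries an infinite sequence $\xi_1,\xi_2,\dots$ of independent Bernoulli$(\lambda)$ functions. Let $\mathcal G_m=\sigma(\xi_i:i\ge m)$.

Given $Y_s=y$, the law of $X$ has density $\ell_y=\gamma_s(y-\cdot)/p_s(y)$ with respect to $p$. Backward martingale convergence and Kolmogorov's zero-one law give $\mathbb E_p[\ell_y\mid\mathcal G_m]\to1$ in $L^1(p)$. By dominated convergence in $y$, the expected total variation between posterior and prior on $\mathcal G_m$ tends to $0$ for each fixed $s>0$.

We proceed inductively. Given $t_j$, choose $m_j$ larger than the previous indices so that this expectation is at most $\varepsilon$ at $s=t_j$, and set $B_j=\xi_{m_j}$. Then choose $t_{j+1}<t_j$ so that the posterior given $Y_{t_{j+1}}$ puts expected mass at least $1-\varepsilon$ on the true value of $B_{\le j}$. This is possible by martingale convergence, since $\mathcal F_s\uparrow\mathcal F_0$.

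At level $t_j$, the posterior of $B_{\le j-1}$ is within $\varepsilon$ of the correct point mass on average. The posterior of $(B_j,\dots,B_n)$, which is $\mathcal G_{m_j}$-measurable, is within $\varepsilon$ of its prior on average. The two errors add.

(b) Put $\varepsilon_s=\Phi(-d/\sqrt s)$, where $\Phi$ is the standard normal distribution function, and let $d\to\infty$. Let $X$ consist of $n$ independent blocks. Block $j$ has length $D_j=\lceil1/\varepsilon_{c_j}\rceil$. Given $B_j$, it is uniform on the vectors in $\{\pm d\}^{D_j}$ whose signs have product $(-1)^{B_j}$.

If $s<c_j$, then $D_j\varepsilon_s\to0$. With probability tending to one, no sign in the block changes, so $B_j$ is recovered from $Y_s$.

If $s>c_j$, then $D_j\varepsilon_s\to\infty$. The two conditional densities of the noisy block are $\prod_if_+(y_i)\pm\prod_if_-(y_i)$, where $f_\pm=\frac12\big(\gamma_s(\cdot-d)\pm\gamma_s(\cdot+d)\big)$ in dimension one. Their total variation distance is $\|f_-\|_1^{D_j}=(1-2\varepsilon_s)^{D_j}\to0$.

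The posterior factorizes over the blocks, which proves the claim. ∎

### B.2 Proof of Theorem 3.2

Take $n=K$, $\lambda=u^{1/K}$ and $A=A_K$, so that $p(A)=u$. We choose levels $t_1>\dots>t_{K+1}$ such that $t_j$ shows $j-1$ features with arbitrarily small error.

- For (a), use Lemma B.2(a) with $t_1\le\delta$.
- For (b), fix the $t_j$ in $[1,1+\delta]$ and use Lemma B.2(b) with $t_{j+1}<c_j<t_j$.

For the statement with $K$ risk levels, replace $t_{K+1}$ by $0$. We may take $S=t_1$.

Let $J$ be the first index with $B_J=0$, or $K+1$ if there is none. Independently of $X$, with probability $\alpha$ set $\tau=0$. Otherwise set $\tau=t_J$. This model has overlap $\alpha$, and $\mathbb P(\tau=0\mid X)\equiv\alpha$ if $t_{K+1}>0$.

Feature $i$ appears between $t_i$ and $t_{i+1}$, where the weight is $\mathbf 1\{\tau\le t_{i+1}\}$. The conditional mean of this weight given $X$ is $\alpha+(1-\alpha)\mathbf 1_{A_i}$. Hence $R_i=1/(\alpha+(1-\alpha)\lambda)$, and Lemma B.1 gives
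$$p(A_j)=\lambda^j,\qquad\hat p(A_j)\to\varphi_1(\lambda)^j\qquad(j\le K).\tag{5}$$
For $j=K$ the limit is $\varphi_K(u)$. ∎

### B.3 Proof of Corollary 3.2

By Theorem 3.1, $\ell=d\hat p/dp$ exists. For every $c\ge0$,
$$\int(\ell-c)_+\,dp=\hat p(\ell>c)-c\,p(\ell>c)\le\max_{0\le u\le1}(u^\alpha-cu)=\int_0^1(\alpha t^{\alpha-1}-c)_+\,dt .$$
Both densities have mean one, so this is the convex order, which gives the inequality.

For sharpness, fix finitely many positive rationals $x_i$. In (5), take $\lambda=e^{-1/m}$ with all $mx_i$ integers, and take $K=m\max_ix_i$. Since $\varphi_1(e^{-1/m})^{mx}\to e^{-\alpha x}$, we obtain nested sets with $p$-measures $e^{-x_i}$ whose $\hat p$-measures tend to $e^{-\alpha x_i}$.

By Jensen's inequality on the resulting cells, the supremum of $\int f(\ell)\,dp$ is at least the value obtained by averaging $\alpha t^{\alpha-1}$ over the partition of $[0,1]$ at the points $e^{-x_i}$. Refine the partition and apply Fatou's lemma, after subtracting an affine minorant of $f$. The three displayed values follow by integration. ∎

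## C Proof of Theorem 3.3

Write $L=\ln(1/\alpha)$ and $G(s)=\mathbb P(\tau<s)$. The function $G$ equals $\alpha$ on $(0,1]$ and increases linearly to $1$ on $[1,2]$.

### C.1 Upper Bound

For small $\alpha$, define $\beta>0$ by $e^{-\beta}=\theta(1+1/L)$, so that $\beta\to\ln(1/\theta)$. Put $G_k=\alpha e^{k\beta}$, and let $K=L/\beta+O(1)$ be the last index with $G_K<1$. For $1\le k\le K$, define $a_k$ by $G(a_k)=G_k$. Use the weights
$$w_k(t)=\mathbf 1\{t=0\}+\omega_k\mathbf 1\{0<t\le a_k\},\qquad\omega_k=\min\big(1,\sqrt{L\alpha/G_k}\big).$$

If $\omega_k=1$, the effective sample size is $G_k$. Otherwise $\mathbb Ew_k\ge G_k\omega_k$ and $\mathbb Ew_k^2\le\alpha+G_k\omega_k^2=(1+1/L)G_k\omega_k^2$. In both cases the effective sample size is at least $G_k/(1+1/L)=\theta e^\beta G_k$. This is at least $\theta G(s)$ on $(a_k,a_{k+1}]$, so the schedule is $\theta$-efficient.

In $\mathcal M_\alpha$ we have $Z^0\equiv\alpha$ and $\alpha\le Z^k\le\alpha+\omega_k$. By (3),
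$$\ln N\le\sum_{k=1}^K\ln\Big(1+\frac{\omega_k}\alpha\Big)\le\sum_{k=1}^K\Big(L-\frac{k\beta}2+\ln(2\sqrt L)\Big)=\frac{3L^2}{4\beta}+O(L\ln L).$$
A uniform bound on $N$ is a bound on the amplification.

### C.2 Lower Bound

Fix a $\theta$-efficient schedule and a number $\theta_1\in(0,\theta)$. Put $\beta_1=\ln(1/\theta_1)$ and $n=\lfloor L/\beta_1\rfloor-2$. Choose $2=c_0>c_1>\dots>c_{n+1}>1$ with $G(c_j)=\kappa\theta_1^j$ for $j\ge1$. Here $\kappa\in(\theta_1,1)$ is chosen so that none of $c_1,\dots,c_{n+1}$ is one of the levels $a_k$. Let $I_j=(c_{j+1},c_j)$.

**Efficiency forces weight onto each interval.** For $1\le j\le n$, let $w^{(j)}$ be the weight function in force at level $c_j$. It vanishes on $[c_j,2]$. Let $\bar w_j$ be its average over $I_j$, and let $\|w^{(j)}\|=(\mathbb E\,w^{(j)}(\tau)^2)^{1/2}\ge\sqrt\alpha$.

Efficiency, together with the Cauchy–Schwarz inequality on $\{\tau\le c_{j+1}\}$, gives
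$$\sqrt{\theta G(c_j)}\,\|w^{(j)}\|\le\mathbb E\,w^{(j)}(\tau)\le\sqrt{\theta_1G(c_j)}\,\|w^{(j)}\|+G(c_j)\,\bar w_j .$$
Therefore
$$\bar w_j\ge(\sqrt\theta-\sqrt{\theta_1})\sqrt{\alpha/G(c_j)}\ge(\sqrt\theta-\sqrt{\theta_1})\,e^{-L/2+j\beta_1/2}.\tag{6}$$

**A model that exploits these weights.** Apply Lemma B.2(b) to features $B_0,B_1,\dots,B_n$ with thresholds $3,c_1,\dots,c_n$. Thus $B_0$ is already visible at $S=2$. Make each sample clean with probability $\alpha$, independently of $X$. Assign the other risks as follows.

- If $B_0=1$, draw $\tau$ uniformly from $I_J$, where $J$ is the largest $j$ with $B_0=\dots=B_j=1$.
- If $B_0=0$, draw $\tau$ from the law that makes the positive risks uniform on $[1,2]$ overall.

The last law exists when $\lambda\le\min_j|I_j|$, since the first case then contributes density at most one. The model belongs to $\mathcal M_\alpha$.

By Lemma B.1, $\operatorname{Amp}(w)\ge\prod_{j=1}^nR_j$, where
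$$R_j=\frac{\mathbb E[w^{(j)}(\tau)\mid B_0=\dots=B_j=1]}{\mathbb E[w^{(j)}(\tau)\mid B_0=\dots=B_{j-1}=1]} .$$
Now let $\lambda\to0$. In the numerator, $J=j$ with probability tending to one, so the numerator tends to $\alpha+(1-\alpha)\bar w_j$. In the denominator, $J=j-1$ with probability tending to one. Since $w^{(j)}$ is bounded and vanishes on $I_{j-1}$, the denominator tends to $\alpha$.

Using (6), we obtain
$$\ln\operatorname{Amp}(w)\ge\sum_{j=1}^n\Big(\frac L2+\frac{j\beta_1}2\Big)-O(L)=\frac{3L^2}{4\beta_1}-O(L).$$
For $\alpha\le\frac12$, the implied constants depend only on $\theta$ and $\theta_1$. Let $\alpha\to0$ and then $\theta_1\uparrow\theta$. ∎

## D Proof of Theorem 3.4

**Output law.** Use the notation of Section A.3. We have $\rho_k(Y_{s_k})=Z^{k-1}_{s_k}/Z^k_{s_k}$ and $Z^K\equiv1$, so (3) becomes
$$N\prod_{k=1}^K\rho_k(Y_{s_k})=Z^0_0=\mathbb P(\tau=0\mid X).$$
An attempt from $y$ therefore finishes in $A$ with probability $\mathbb P(\tau=0,\,X\in A\mid Y_S=y)$. Its total probability of finishing is $\mathbb P(\tau=0\mid Y_S=y)\ge\alpha$. Attempts are independent given $y$. This proves the formula for $p^\ast$ and the bound on the number of attempts.

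**Part 1.** Since $\alpha\le\mathbb P(\tau=0\mid X)\le1$, Bayes' rule gives $\mathbb P(X\in A\mid Y_S,\tau=0)\le\varphi_1(\pi_A)$. Take expectations, and argue as in Section A.4 with $K=1$.

**Part 2.** Apply the chain rule to the laws of $(X,Y_S)$ under $\mathbb P$ and under $\mathbb P(\cdot\mid\tau=0)$. The channel from $X$ to $Y_S$ is the same for both, so
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p_S\|q*\gamma_S)+\mathbb E\ \mathrm{KL}\big(\operatorname{Law}(X\mid Y_S)\,\|\,\operatorname{Law}(X\mid Y_S,\tau=0)\big).$$
All terms are finite because $q\ge\alpha p$. By convexity, the last term is at least $\mathrm{KL}(p\|p^\ast)$.

**Part 3.** Consider two models on $\{-h,h\}$ that are mirror images of each other. In each, one point has mass $\alpha/(1+\alpha)$ and is always clean. The other has mass $1/(1+\alpha)$, is clean with probability $\alpha$, and otherwise has risk $1$.

In both models, each point is observed cleanly with probability $\alpha/(1+\alpha)$. The laws of one observation thus differ in total variation by at most $\mathrm{TV}(\mathcal N(h,1),\mathcal N(-h,1))\le h$. The output laws of the procedure differ by at most $nh$.

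In each model, let $A$ be whichever of $(-\infty,0)$ and $[0,\infty)$ contains the lighter point. These two sets are complementary, so their output probabilities in their respective models sum to at least $1-nh$. One of them is at least $\frac12-\frac{nh}2$. Since $\varphi_1(\alpha/(1+\alpha))=\frac12$, it suffices to take $h\le2\delta/n$. ∎
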